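# An Entropy Power Inequality for Quantile Spacings and the Contrasts Based on Order Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the entropy power inequality on the line is the logarithmic average of an inequality between quantile spacings. For independent real random variables with arbitrary distributions, the spacing of the sum at lag $s$ on the normal scale dominates, in the increasing concave order, the sum of the spacings of the terms at lags $s_j$, whenever $\sum s_j^2=s^2$. A vanishing lag gives a sharp entropy power inequality for each exponent $p\le1$, Shannon's being the case $p=0$. For finite $p$, the associated criterion is a global contrast for source separation, provided that the sources have densities, at most one is Gaussian, and the criterion is finite at the solution. Conversely, under a smoothness and an integrability condition, we find all integral functionals of the quantile density which obey the mixing inequality of the entropy on bi-Lipschitz images of Gaussian variables. We also show that Pham's criterion on any fixed interior grid fails to be a global contrast for some smooth sources. For $0<p<1$ and sources which in addition have finite variance, the order statistics yield a strongly consistent separation.

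**Index Terms**

Separation of sources. Contrast. Entropy power inequality. Order statistic. Quantile. Rényi entropy. Spacing. Stochastic dominance.

## I. INTRODUCTION

In blind separation one observes $\mathbf X=\mathbf{AS}$, where the $K$ components of $\mathbf S$ are independent with unknown distributions and $\mathbf A$ is an unknown invertible matrix. A criterion is a *global contrast* [2] if its minimizers are exactly the matrices $\mathbf B$ for which $\mathbf{BA}$ is a permuted diagonal matrix. We consider criteria of the form

$$C(\mathbf B)=\sum_{i=1}^K\mathcal H[(\mathbf{BX})_i]-\ln|\det\mathbf B|,\tag{1.1}$$

where $\mathcal H$ is a functional of a scalar distribution.

Pham [1] proposed to build $\mathcal H$ from the spacings of the quantile function, since order statistics estimate them directly. He wrote the entropy as $H(Y)=\int_0^1\ln Q_Y'(u)\,du$ and replaced the derivative by divided differences. Under conditions on the sources, he proved that the result is a local contrast. He obtained the global property in two extreme cases and by unrelated arguments: for the entropy, which uses infinitesimal spacings, and for the range, which uses the largest one. Two questions remain. Is there a general law for the spacings of a mixture which contains both cases? And which criteria based on spacings are global contrasts regardless of the sources?

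Our main result, Proposition 1, answers the first question. It is a stochastic dominance between the spacings of a sum and those of its terms, valid at every lag and for all distributions. It gives a continuum of entropy power inequalities with constant one and Gaussian extremals, and a family of contrasts for bounded sources with the range as a limit. Section V answers the second question for weighted power means of the quantile density. It also characterizes, among smooth integral functionals of that density, those which behave under mixing like the entropy.

It is known that a scale functional whose square is superadditive yields a contrast [3], [4]. The standard example is the entropy power [5], [6]. Rényi entropies do not yield contrasts in general [7], and their power inequalities need a smaller constant or a different exponent [8], [9]. Another example comes from Tanaka's inequality [10] for the Wasserstein distance to the Gaussian, a distance recently used for separation in [11], [12]. The inequalities of Shannon and Tanaka follow from Proposition 1 by taking logarithmic and arithmetic means.

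The closest earlier argument is Rioul's proof of the entropy power inequality [13]. From it we borrow the idea of writing each variable as an increasing function of a normal variable and moving along one direction of the Gaussian space. That proof gives, for regular densities, the logarithmic mean of (3.2) below. Our other tools are the Gaussian shift inequality [14], which also underlies composition in Gaussian differential privacy [15], and the Fréchet bound for monotone couplings.

All proofs are collected in the appendix. We write $\phi$, $\Phi$ and $\gamma$ for the standard normal density, distribution function and law, and $Z$ for a variable with this law.

## II. METHOD

Let $Y$ have distribution function $F_Y$ and quantile function $Q_Y(u)=\inf\{y:F_Y(y)\ge u\}$. Put $T_Y=Q_Y\circ\Phi$. This function, whose graph is the normal quantile plot of $Y$, is nondecreasing and left continuous. The variable $T_Y(Z)$ has the law of $Y$, and

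$$T_Y(z)\le y\iff\Phi(z)\le F_Y(y).\tag{2.1}$$

We define the *spacing at lag* $s\ge0$ and the *infinitesimal spacing* as the random variables

$$D_s(Y)=T_Y(Z+s)-T_Y(Z-s),\qquad \tau(Y)=T_Y'(Z)=\lim_{s\to0}\frac{D_s(Y)}{2s}.\tag{2.2}$$

The limit exists almost surely because $T_Y$ is monotone. Replacing $Y$ by $cY+d$ multiplies both variables by $|c|$ in distribution. If $Y$ is Gaussian with variance $\sigma^2$, they equal $2s\sigma$ and $\sigma$.

Let $I=\phi\circ\Phi^{-1}$, with $I(0)=I(1)=0$. This function is strictly concave, since $I''=-1/I$. If $Y$ has a density $f_Y$, differentiating $F_Y\circ T_Y=\Phi$ gives $f_Y[T_Y(z)]T_Y'(z)=\phi(z)$ almost everywhere. Hence

$$\tau(Y)\ \text{has the law of}\ I[F_Y(Y)]/f_Y(Y).\tag{2.3}$$

For $V\ge0$, put $\|V\|_p=(\mathrm EV^p)^{1/p}$ if $p\ne0$ and $\|V\|_0=\exp\mathrm E\ln V$. The latter is taken as $0$ when the negative part of $\ln V$ is not integrable. Let $\|V\|_{-\infty}$ be the essential infimum. Our scale functionals are

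$$M_p(Y)=\|\tau(Y)\|_p .$$

If $Y$ has a density, (2.3) gives for finite $p\neq0$

$$M_p(Y)^p=\int_{f_Y>0}I[F_Y(y)]^p\,f_Y(y)^{1-p}\,dy,\tag{2.4}$$

and $M_0(Y)^2=e^{2H(Y)}/(2\pi e)$ when the entropy is finite. Thus $M_0^2$ is the entropy power. For other $p$, $\ln M_p$ is the Rényi entropy of order $1-p$ with the weight $I(F_Y)^p$ inserted.

For nonnegative variables we write $V\succeq W$ if

$$\mathrm E\min(V,c)\ge\mathrm E\min(W,c)\quad\text{for all }c>0 .$$

This is the increasing concave order, or second order stochastic dominance [16]. It implies $\mathrm E\Psi(V)\ge\mathrm E\Psi(W)$ for every nondecreasing concave $\Psi$ for which the expectations exist. For $-\infty\le p\le1$ one has

$$V\succeq W\ \Rightarrow\ \|V\|_p\ge\|W\|_p,\qquad\quad\|V+W\|_p\ge\|V\|_p+\|W\|_p .\tag{2.5}$$

The second relation is the reverse Minkowski inequality, valid for any nonnegative $V$, $W$.

## III. THE SPACING INEQUALITY

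### A. Spacings of a sum

**Proposition 1:** *Let $Y_1,\dots,Y_K$ be independent real random variables with arbitrary distributions, and let $Y$ be their sum. If $s_j\ge0$ and $s=(\sum s_j^2)^{1/2}$, then*

$$D_s(Y)\ \succeq\ D_{s_1}(Y_1)+\dots+D_{s_K}(Y_K).\tag{3.1}$$

*If $a_j\ge0$ and $\sum a_j^2=1$, then*

$$\tau(Y)\ \succeq\ a_1\tau(Y_1)+\dots+a_K\tau(Y_K).\tag{3.2}$$

*In both relations the terms on the right are taken independent.*

No density or moment is required. For Gaussian variables with standard deviations proportional to the $s_j$, the two sides of (3.1) are equal, so the lag on the left cannot be reduced. Nor can $\succeq$ be replaced by ordinary stochastic dominance (see the remark after Lemma 2).

As $s\to\infty$, $D_s(Y)$ increases to the range of $Y$. In this limit (3.1) says that the range of a sum is at least the sum of the ranges, which is what makes the range a contrast in [1]. If the variances are finite, then

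$$\frac{\mathrm ED_s(Y)}{2s}=e^{-s^2/2}\,\mathrm E\Big[T_Y(Z)\frac{\sinh(sZ)}s\Big]\ \longrightarrow\ \mathrm E[ZT_Y(Z)]\qquad(s\to0).\tag{3.3}$$

So (3.1) shows that the square of the maximal covariance with a standard normal variable is superadditive. This is Tanaka's inequality.

The dominance also controls tails, which these averages do not. Let $Y=K^{-1/2}\sum S_j$, where the $S_j$ are independent with a common density. Testing (3.2) against $-e^{-K\lambda x}$ gives

$$P\{f_Y(Y)\ge I[F_Y(Y)]/t\}\le\big[e^{\lambda t}\,\mathrm Ee^{-\lambda\tau(S_1)}\big]^K\qquad(\lambda,t>0).$$

For $t<M_1(S_1)$ and small $\lambda$, this bound decreases exponentially in $K$.

### B. Entropy power inequalities

**Proposition 2:** *For $-\infty\le p\le1$ and arbitrary independent real $Y_1,\dots,Y_K$,*

$$M_p(Y_1+\dots+Y_K)^2\ge M_p(Y_1)^2+\dots+M_p(Y_K)^2.\tag{3.4}$$

*Suppose that $p>-\infty$, $K\ge2$, and each $Y_j$ has a density with $0<M_p(Y_j)<\infty$. Then equality holds if and only if all the $Y_j$ are Gaussian.*

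For $p=0$ this is the inequality of Shannon and Stam, whose equality case without moment conditions was settled in [17]. By (2.4), the weight $I(F_Y)^p$ restores this inequality at every Rényi order, with the same constant and exponent.

## IV. THE CONTRAST PROPERTY

### A. The case of sources with densities

Let $C_p$ be the criterion (1.1) with $\mathcal H=\ln M_p$.

**Proposition 3:** *Let $-\infty<p\le1$. Suppose that the sources have densities, that at most one is Gaussian, and that $0<M_p(S_j)<\infty$ for all $j$. Then $C_p$ is a global contrast. For $0<p\le1$, the condition on $M_p(S_j)$ holds whenever $\mathrm E|S_j|^q<\infty$ for some $q>p$.*

No prewhitening is involved. The densities may be discontinuous, unbounded or multimodal, and Cauchy sources are covered for every $0<p<1$.

### B. The case of bounded sources

Finite lags give contrasts which need no density. For $0<\alpha<1$ put

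$$R_\alpha(Y)=\alpha\int_0^\infty\mathrm ED_s(Y)\,s^{-1-\alpha}\,ds .$$

This functional is linear in $Q_Y$. Its empirical version is therefore a fixed linear combination of the order statistics.

**Proposition 4:** *Let $r=2/(2-\alpha)$. For independent bounded $Y_j$,*

$$R_\alpha(Y_1+\dots+Y_K)^r\ge R_\alpha(Y_1)^r+\dots+R_\alpha(Y_K)^r .$$

*The criterion (1.1) with $\mathcal H=\ln R_\alpha$ is a global contrast for all bounded nonconstant sources, discrete ones included. For bounded $Y$, $R_\alpha(Y)$ tends to the range as $\alpha\to0$.*

## V. CHARACTERIZATION OF THE CRITERIA

We now show that the normal scale and the concave test functions are forced on us. Call $Y$ *regular* if $T_Y$ is Lipschitz and $T_Y'$ is bounded away from zero. Such a variable has a density.

We shall use Ehrhard's rearrangement inequality [18] (see also [19]): *if $g$ is Lipschitz on $\mathbb R^K$, $\mathbf Z$ is standard normal and $Y=g(\mathbf Z)$, then $T_Y$ is Lipschitz and*

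$$\mathrm E\,\theta[\tau(Y)]\le\mathrm E\,\theta(|\nabla g(\mathbf Z)|)\tag{5.1}$$

*for every nondecreasing convex $\theta$ on $[0,\infty)$.* Together with (3.4) for $p=-\infty$, it shows that a nonzero linear combination of independent regular variables is regular.

Consider the functionals

$$\mathcal H(Y)=\int_0^1\Lambda[u,I(u)Q_Y'(u)]\,du=\mathrm E\,\Lambda[\Phi(Z),T_Y'(Z)].\tag{5.2}$$

The factor $I(u)$ is no restriction, since $\Lambda$ may depend on $u$. We assume that $\Lambda(u,x)$ is measurable in $u$ and continuously differentiable in $x>0$. We also assume that, for $x$ in any compact subset of $(0,\infty)$, $|\Lambda|+|\partial_x\Lambda|$ is bounded by an integrable function of $u$.

**Proposition 5:** *For such a functional the following are equivalent.*

*(i) For all $K$, all independent regular $S_j$ and all real $a_j$ with $\sum a_j^2=1$,*

$$\mathcal H\Big(\sum a_jS_j\Big)\ge\sum a_j^2\,\mathcal H(S_j).$$

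*(ii) For all independent regular $S_1,S_2$,*

$$\mathcal H\Big(\frac{S_1+S_2}{\sqrt2}\Big)+\mathcal H\Big(\frac{S_1-S_2}{\sqrt2}\Big)\ge\mathcal H(S_1)+\mathcal H(S_2).\tag{5.3}$$

*(iii) For almost all $u$ and all $x$, $\Lambda(u,x)=\Psi(x)+\kappa(u)$, where both $\Psi(x)$ and $\Psi(\sqrt x)$ are concave.*

Condition (ii) asks only that a rotation of two sources by 45 degrees should not lower (1.1). If $\Psi$ is nondecreasing, its concavity implies that of $\Psi(\sqrt x)$. The admissible nondecreasing integrands are thus exactly those supplied by (3.2).

The same method settles the scale invariant criteria.

**Proposition 6:** *(a) Let $p$ be real, let $w$ be a probability density on $(0,1)$, and put*

$$\mathcal H(Y)=\frac1p\ln\int_0^1[I(u)Q_Y'(u)]^p\,w(u)\,du,$$

*with the logarithmic mean for $p=0$. Then (1.1) is a global contrast for all regular sources of which at most one is Gaussian if and only if $w=1$ almost everywhere and $p\le1$.*

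*(b) Let $0<u_1<\dots<u_L<1$ with $L\ge2$, and take as in [1]*

$$\mathcal H(Y)=\sum_{l=2}^L\frac{u_l-u_{l-1}}{u_L-u_1}\,\ln\frac{Q_Y(u_l)-Q_Y(u_{l-1})}{u_l-u_{l-1}} .$$

*There are two sources with smooth positive densities, only one of them Gaussian, for which (1.1) is strictly smaller at a mixing matrix than at $\mathbf A^{-1}$.*

The Rényi entropy of order $1-p>0$ corresponds to $w\propto I^{-p}$. Part (a) thus explains the failure found in [7], and shows that (2.4) is the only reweighting of this form which repairs it. In part (b) the sources depend on the grid. The statement does not concern a grid adapted to given sources.

## VI. ESTIMATION OF THE CRITERION

Let $\mathbf X(1),\dots,\mathbf X(n)$ be independent copies of $\mathbf X$. For $Y=\mathbf b^{\mathrm T}\mathbf X$, let $Y(k:n)$ denote the order statistics of the $\mathbf b^{\mathrm T}\mathbf X(t)$. Applying (2.2) to the empirical distribution gives

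$$\hat M(\mathbf b)^p=\sum_{k<l}w_{kl}\Big[\frac{Y(l:n)-Y(k:n)}{2s}\Big]^p,\qquad w_{kl}=P\{\lceil n\Phi(Z-s)\rceil=k,\ \lceil n\Phi(Z+s)\rceil=l\}.$$

The weights do not depend on the data, and fewer than $2n$ of them are nonzero. We put

$$\hat C(\mathbf B)=\sum_{i=1}^K\ln\hat M(\mathbf b_i)-\ln|\det\mathbf B|,$$

where the $\mathbf b_i^{\mathrm T}$ are the rows of $\mathbf B$.

**Proposition 7:** *Let $0<p<1$. Suppose that the sources have densities and finite variances, and that at most one is Gaussian. Let $s=s_n\to0$ with $ns_n^4/\ln n\to\infty$, and suppose that $\hat C(\hat{\mathbf B}_n)\le\inf\hat C+o(1)$ almost surely. Then, almost surely, the matrix $\hat{\mathbf B}_n\mathbf A$ with its rows scaled to unit length approaches the set of signed permutation matrices.*

This result concerns global minimizers. We make no claim about local minima or rates of convergence.

## APPENDIX

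### A. Two families of nearly Gaussian sources

The necessity statements of Section V rest on two explicit constructions.

**Lemma 1:** *Let $\mathcal H$ be a real functional of regular laws, let $\sigma>0$, and let $\nu$ be a finite signed measure on $\mathbb R$. Suppose that*

$$\mathcal H(Y_\epsilon)=\mathcal H(\sigma Z)+\epsilon\int k\,d\nu+o(\epsilon)$$

*whenever $k$ is a Schwartz function and the $Y_\epsilon$ are regular with $T_{Y_\epsilon}'=\sigma[1+\epsilon k+O(\epsilon^2)]$ uniformly. If $\nu$ is not a multiple of $\gamma$, then (5.3) fails for a Gaussian $S_2$ and some regular non-Gaussian $S_1$ with a smooth positive density.*

*Proof:* By scaling we may take $\sigma=1$. Let $v$ be a Schwartz function and let $S_1$ have distribution function $\Phi-\epsilon v\phi$. Its density $\phi(x)\{1+\epsilon[xv(x)-v'(x)]\}$ is positive for small $|\epsilon|$. Write $G(x)=\Phi^{-1}[F_{S_1}(x)]=x+d(x)$. Then

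$$\int_0^{d(x)}e^{-xt-t^2/2}\,dt=-\epsilon v(x).$$

Since $(1+|x|)v(x)$ is bounded, the integrand is $1+O(\epsilon)$ uniformly for $|t|\le2|\epsilon v(x)|$. Hence $d=-\epsilon v\,[1+O(\epsilon)]$, and uniformly in $x$

$$G'=[1+\epsilon(xv-v')]\,e^{xd+d^2/2}=1-\epsilon v'+O(\epsilon^2).$$

As $T_{S_1}=G^{-1}$ and $v''$ is bounded, we get $T_{S_1}'=1+\epsilon v'+O(\epsilon^2)$ uniformly. In particular $S_1$ is regular for small $\epsilon\neq0$, and it is not Gaussian if $v\ne0$.

Let $S_2$ be standard normal and put $Pv(y)=\mathrm E\,v[(y+Z)/\sqrt2]$. From the identity $\phi(x)\phi(\sqrt2y-x)=\phi(y)\phi(\sqrt2x-y)$, both $(S_1\pm S_2)/\sqrt2$ have distribution function $\Phi-\epsilon\tilde v\phi$ with $\tilde v=Pv/\sqrt2$. This is again a Schwartz function, and $\tilde v'=P(v')/2$. The left side of (5.3) minus the right side is therefore

$$\epsilon\int[P(v')-v']\,d\nu+o(\epsilon).$$

Since $\epsilon$ may have either sign, (5.3) fails unless this integral vanishes.

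Suppose that it vanishes for all $v$, and let $P^*$ be the adjoint of $P$. The finite measure $P^*\nu-\nu$ then has zero derivative in the sense of distributions. It is a multiple of Lebesgue measure, hence zero. For bounded continuous $k$ we obtain

$$\int k\,d\nu=\int P^mk\,d\nu\ \longrightarrow\ \nu(\mathbb R)\int k\,d\gamma\qquad(m\to\infty),$$

so $\nu$ is a multiple of $\gamma$. ∎

**Lemma 2:** *Let $0<x_1<x_2$ and $\sigma=(x_1+x_2)/2$, and let $S_2$ be centered Gaussian with variance $\sigma^2$. There are regular variables $S_{1,m}$, independent of $S_2$, such that $\tau(S_{1,m})$ equals $x_1$ or $x_2$ with probability $1/2$ each, while $\tau[(S_{1,m}\pm S_2)/\sqrt2]$ lies in $[x_1,x_2]$ and tends to $\sigma$ almost surely as $m\to\infty$.*

*Proof:* Let $T_m(0)=0$, and let $T_m$ have slope $x_1$ on the intervals $[2k/m,(2k+1)/m]$, $k\in\mathbb Z$, and slope $x_2$ elsewhere. Put $S_{1,m}=T_m(Z)$. The map $z\mapsto-z$ exchanges the two sets of intervals, so each has probability $1/2$.

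The two mixtures have the same law; call either of them $Y_m$. The lower bound on $\tau(Y_m)$ follows from (3.4) with $p=-\infty$, and the upper bound from (5.1) with $\theta(x)=(x-x_2)_+$.

Now $T_m(z)-\sigma z=O(1/m)$ uniformly, so $Y_m$ is within $O(1/m)$ of a Gaussian variable of variance $\sigma^2$. Hence $T_{Y_m}(z)\to\sigma z$. Because the density of $S_2$ is Lipschitz, $f_{Y_m}$ converges uniformly to that of $\sigma Z$. Therefore $T_{Y_m}'(z)=\phi(z)/f_{Y_m}[T_{Y_m}(z)]\to\sigma$. ∎

In this example the right side of (3.2), with equal weights, is $[\tau(S_{1,m})+\sigma]/2$. It exceeds $\sigma$ by a fixed amount with probability $1/2$. So (3.2) is false for ordinary stochastic dominance.

### B. Proofs of results

**Proof of Proposition 1**

Let $\mathbf Z$ be standard normal in $\mathbb R^K$ and let $\mathbf s=(s_1,\dots,s_K)^{\mathrm T}$. We may assume $s>0$. Put

$$g(\mathbf z)=\sum_jT_{Y_j}(z_j),\qquad Y_\pm=g(\mathbf Z\pm\mathbf s).$$

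Then $g(\mathbf Z)$ has the law of $Y$, and $Y_+-Y_-$ has the law of the right side of (3.1).

Let $t(y)=\Phi^{-1}[F_Y(y)]\in[-\infty,\infty]$. The set $\{g\le y\}$ has the same Gaussian measure as the half-space $\{\mathbf s^{\mathrm T}\mathbf z\le s\,t(y)\}$. The density of $\mathbf Z\pm\mathbf s$ relative to that of $\mathbf Z$ is $\exp(\pm\mathbf s^{\mathrm T}\mathbf z-s^2/2)$. By the Neyman–Pearson lemma, among sets of this measure the half-space has the smallest probability for $\mathbf Z+\mathbf s$ and the largest for $\mathbf Z-\mathbf s$. Thus, for all $y$,

$$P(Y_+\le y)\ge\Phi[t(y)-s],\qquad P(Y_-\le y)\le\Phi[t(y)+s].$$

Fix $c>0$. These bounds give

$$\begin{aligned}
P(Y_+\le y<Y_-+c)&\ge[P(Y_+\le y)-P(Y_-\le y-c)]_+\\
&\ge\{\Phi[t(y)-s]-\Phi[t(y-c)+s]\}_+\\
&=P\{t(y-c)+s<Z\le t(y)-s\}\\
&=P\{T_Y(Z+s)\le y<T_Y(Z-s)+c\},
\end{aligned}$$

where the last step uses (2.1). Integrating over $y$ yields

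$$\mathrm E[c-(Y_+-Y_-)]_+\ge\mathrm E[c-D_s(Y)]_+ .$$

Since $\min(x,c)=c-(c-x)_+$, this is (3.1).

For (3.2), take $s_j=a_js$ and divide (3.1) by $2s$. As $s\to0$, both sides converge almost surely to the corresponding sides of (3.2). They are nonnegative, so bounded convergence applies to $\min(\cdot,c)$. ∎

The equality case requires a strict form of (3.2).

**Lemma 3:** *Let $K\ge2$, and let $a_j>0$ with $\sum a_j^2=1$. Let the $Y_j$ be independent, have densities and not all be Gaussian. Write $Y=\sum Y_j$ and let $V$ be the right side of (3.2). Then there are $c_0,\delta>0$ such that*

$$\mathrm E\min[\tau(Y),c]\ge\mathrm E\min(V,c)+\delta\qquad\text{for all }c\ge c_0 .$$

*Proof:* As in [13], write $\mathbf Z=Z\mathbf a+\mathbf U$, where $Z=\mathbf a^{\mathrm T}\mathbf Z$ is independent of $\mathbf U$. Realize $Y$ as $g(\mathbf Z)$ and put $T_{\mathbf u}(z)=g(z\mathbf a+\mathbf u)$. This function is increasing and left continuous, so it is the function $T$ of the conditional law of $Y$ given $\mathbf U=\mathbf u$. Moreover $T_{\mathbf U}'(Z)$ has the law of $V$.

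Each $T_{Y_j}'$ is positive almost everywhere, and hence so is $T_{\mathbf u}'$. For a Lebesgue null set $N$, the integral of $T_{\mathbf u}'$ over $T_{\mathbf u}^{-1}(N)$ is zero, so this preimage is null. The conditional law therefore has a density $f_{\mathbf u}$. Let $F_{\mathbf u}$ be its distribution function. Then $F_Y=\mathrm EF_{\mathbf U}$, and $f_Y=\mathrm Ef_{\mathbf U}$ almost everywhere. By (2.3),

$$\mathrm E\min[\tau(Y),c]=\int\min[I(F_Y),cf_Y]\,dy,$$

$$\mathrm E\min(V,c)=\int\mathrm E\min[I(F_{\mathbf U}),cf_{\mathbf U}]\,dy\le\int\min[\mathrm EI(F_{\mathbf U}),cf_Y]\,dy .$$

Concavity gives $\mathrm EI(F_{\mathbf U})\le I(F_Y)$. The difference of the two expectations is thus at least

$$\int_{cf_Y\ge I(F_Y)}[I(F_Y)-\mathrm EI(F_{\mathbf U})]\,dy .$$

This integral is nondecreasing in $c$, so it suffices to show that it is not always zero.

Suppose that it is. By strict concavity of $I$, for almost every $y$ with $f_Y(y)>0$ we have $F_{\mathbf U}(y)=F_Y(y)$ almost surely. Hence $F_{\mathbf u}[T_Y(z)]=\Phi(z)$ for almost all $(z,\mathbf u)$. By (2.1),

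$$T_{\mathbf u}(z)\le T_Y(z)<T_{\mathbf u}(z')\qquad\text{for all }z'>z .$$

Since $T_{\mathbf u}$ has only countably many jumps, $T_{\mathbf u}(z)=T_Y(z)$ almost everywhere. In other words,

$$\sum_jT_{Y_j}(z_j)=T_Y(\mathbf a^{\mathrm T}\mathbf z)\qquad\text{for almost all }\mathbf z .$$

Applying $\partial_1\partial_2$ in the sense of distributions gives $a_1a_2T_Y''=0$. So $T_Y$ is affine, and then so is each $T_{Y_j}$. All the $Y_j$ are Gaussian, contrary to the hypothesis. ∎

**Proof of Proposition 2**

By (3.2) and (2.5),

$$M_p(Y)\ge\|V\|_p\ge\sum_ja_jM_p(Y_j)$$

for every nonnegative unit vector $\mathbf a$. Maximizing over $\mathbf a$ gives (3.4). Gaussian variables give equality, since $M_p$ is then the standard deviation.

Conversely, suppose that equality holds under the stated conditions, and take $a_j$ proportional to $M_p(Y_j)$. Then $\|\tau(Y)\|_p=\|V\|_p\in(0,\infty)$. Assume that the $Y_j$ are not all Gaussian. For $p=1$, letting $c\to\infty$ in Lemma 3 gives a contradiction.

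For $p<1$, put $\Psi_p(x)=x^p/p$, with $\Psi_0=\ln$. Differentiation in $x$ shows that

$$\Psi_p(x)-\Psi_p(1)=(1-p)\int_0^\infty[\min(x,c)-\min(1,c)]\,c^{p-2}\,dc .$$

For fixed $x$ the integrand has constant sign, and both $\Psi_p[\tau(Y)]$ and $\Psi_p(V)$ are integrable. Fubini's theorem therefore gives

$$0=\int_0^\infty\{\mathrm E\min[\tau(Y),c]-\mathrm E\min(V,c)\}\,c^{p-2}\,dc .$$

The integrand is nonnegative by (3.2) and positive for large $c$ by Lemma 3. This is again a contradiction. ∎

**Proof of Proposition 3**

Rescale the sources so that $M_p(S_j)=1$, and let $\tilde{\mathbf b}_i$ be the rows of $\mathbf{BA}$. By (3.4), $M_p[(\mathbf{BX})_i]\ge|\tilde{\mathbf b}_i|$. Hadamard's inequality then gives

$$C_p(\mathbf B)\ge\sum_i\ln|\tilde{\mathbf b}_i|-\ln|\det\mathbf{BA}|+\ln|\det\mathbf A|\ge\ln|\det\mathbf A|.\tag{A.1}$$

Both inequalities are equalities when $\mathbf{BA}$ is a permuted diagonal matrix. Otherwise some row has at least two nonzero entries. That row involves a non-Gaussian source, so the first inequality is strict by Proposition 2.

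Now let $0<p\le1$, and let $Y$ have a density with $\mathrm E|Y|^q<\infty$ for some $q>p$. By (2.4), $M_p(Y)>0$. Markov's inequality gives $|T_Y(z)|^q\,\Phi(-|z|)\le\mathrm E|Y|^q$. By Jensen's inequality on each unit interval,

$$M_p(Y)^p\le\sum_{k\in\mathbb Z}[T_Y(k+1)-T_Y(k)]^p\max_{[k,k+1]}\phi .$$

The $k$-th term is at most $\exp[-(1-p/q)k^2/2+O(1+|k|)]$, so the series converges. ∎

**Proof of Proposition 4**

Let $Y$ be bounded with range $R$. Then

$$\mathrm ED_s(Y)=\int[\Phi(z+s)-\Phi(z-s)]\,dT_Y(z).$$

This is at most $R\min(1,s)$, is positive if $R>0$ and $s>0$, and increases to $R$ as $s\to\infty$. Hence $R_\alpha(Y)$ is finite, and positive for nonconstant $Y$. For fixed $t$, the contribution of $(0,t)$ to $R_\alpha(Y)$ vanishes as $\alpha\to0$, while $\alpha\int_t^\infty s^{-1-\alpha}ds\to1$. So $R_\alpha(Y)\to R$.

Take means in (3.1) with $s_j=a_js$ and integrate. This gives

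$$R_\alpha\Big(\sum_jY_j\Big)\ge\sum_ja_j^\alpha R_\alpha(Y_j).$$

Choosing $a_j^2$ proportional to $R_\alpha(Y_j)^r$ yields the stated inequality.

Finally, rescale the sources so that $R_\alpha(S_j)=1$. Then $R_\alpha[(\mathbf{BX})_i]$ is at least the $\ell_r$ norm of $\tilde{\mathbf b}_i$. Since $r<2$, this norm exceeds the Euclidean one unless the row has a single nonzero entry. We conclude as in (A.1). ∎

**Proof of Proposition 5**

Clearly (i) implies (ii).

Assume (ii) and fix $\sigma>0$. By dominated convergence, the expansion in Lemma 1 holds with

$$\nu(dz)=\sigma\,\partial_x\Lambda[\Phi(z),\sigma]\,\gamma(dz).$$

So $\partial_x\Lambda(u,\sigma)$ is almost everywhere equal to its integral over $u$. This integral is $\Psi'(\sigma)$, where $\Psi(x)=\int_0^1\Lambda(u,x)\,du$. Using rational $\sigma$ and continuity, we get $\Lambda(u,x)=\Psi(x)+\kappa(u)$ for almost all $u$ and all $x$. Thus $\mathcal H(Y)=\mathrm E\Psi[\tau(Y)]$.

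Apply (5.3) to the sources of Lemma 2 and let $m\to\infty$. Then apply it to two Gaussian sources with standard deviations $x_1$ and $x_2$. The results are

$$2\Psi\Big(\frac{x_1+x_2}2\Big)\ge\Psi(x_1)+\Psi(x_2),\qquad 2\Psi\Big(\sqrt{\frac{x_1^2+x_2^2}2}\Big)\ge\Psi(x_1)+\Psi(x_2).$$

Since $\Psi$ is continuous, (iii) follows.

Assume (iii). The term $\kappa$ adds a constant to $\mathcal H$ and may be dropped. Write $\Psi(x)=\Psi_1(x)-\chi(x^2)$, where

$$\Psi_1'(x)=\max[\Psi'(x),0],\qquad\chi'(t)=\max\Big[-\frac{\Psi'(\sqrt t)}{2\sqrt t},\,0\Big].$$

The two concavity conditions show that $\Psi_1$ is nondecreasing and concave, and that $\chi$ is nondecreasing and convex.

Let $Y=\sum a_jS_j$ and $\tau_j=\tau(S_j)$. By (3.2) with weights $|a_j|$, followed by Jensen's inequality,

$$\mathrm E\Psi_1[\tau(Y)]\ge\mathrm E\Psi_1\Big(\sum a_j^2\tau_j\Big)\ge\sum a_j^2\,\mathrm E\Psi_1(\tau_j).$$

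By (5.1) with $\theta(x)=\chi(x^2)$ and $g(\mathbf z)=\sum a_jT_{S_j}(z_j)$,

$$\mathrm E\chi[\tau(Y)^2]\le\mathrm E\chi\Big(\sum a_j^2\tau_j^2\Big)\le\sum a_j^2\,\mathrm E\chi(\tau_j^2).$$

Subtracting gives (i). ∎

**Proof of Proposition 6**

Take $K=2$ and let $\mathbf A$ be the identity. The matrix producing $(S_1\pm S_2)/\sqrt2$ has determinant of modulus one. A failure of (5.3) therefore means that (1.1) is smaller at this matrix than at $\mathbf A^{-1}$.

In (a), sufficiency is Proposition 3. For necessity, Lemma 1 applies with $\nu(dz)=w[\Phi(z)]\gamma(dz)$ and forces $w=1$. If moreover $p>1$, use the sources of Lemma 2. The left side of (5.3) tends to $2\ln\sigma$, whereas the right side equals

$$\frac1p\ln\frac{x_1^p+x_2^p}2+\ln\sigma>2\ln\sigma .$$

In (b), Lemma 1 applies with $\nu$ a mixture of the uniform laws on the intervals $[\Phi^{-1}(u_{l-1}),\Phi^{-1}(u_l)]$. This probability measure has compact support, so it is not a multiple of $\gamma$. ∎

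**Proof of Proposition 7**

By equivariance, we may assume that $\mathbf A$ is the identity $\mathbf I$ and that all rows have unit length. Write $Y_{\mathbf b}=\mathbf b^{\mathrm T}\mathbf S$ and $m_s(\mathbf b)=\|D_s(Y_{\mathbf b})\|_p/(2s)$. The limits below hold almost surely.

We first compare $\hat M$ with $m_s$. Let $F_{\mathbf b}$ and $\hat F_{\mathbf b}$ be the true and empirical distribution functions of $Y_{\mathbf b}$. The Vapnik–Chervonenkis inequality for half-spaces [20] gives

$$\epsilon_n=\sup_{\mathbf b,y}|\hat F_{\mathbf b}(y)-F_{\mathbf b}(y)|=O\big(\sqrt{\ln n/n}\big).$$

Let $\Delta_{\mathbf b}$ be the difference of the corresponding functions $T$. Splitting the integral at $|y|=\rho$,

$$\mathrm E|\Delta_{\mathbf b}(Z)|=\int|\hat F_{\mathbf b}-F_{\mathbf b}|\,dy\le2\rho\epsilon_n+\frac1\rho\Big[\mathrm E|\mathbf S|^2+\frac1n\sum_t|\mathbf S(t)|^2\Big].$$

With $\rho=(n/\ln n)^{1/4}$, this is $o(s_n)$ uniformly in $\mathbf b$. For $s\le1$, Hölder's inequality gives

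$$\mathrm E|\Delta_{\mathbf b}(Z\pm s)|^p=\mathrm E\big[|\Delta_{\mathbf b}(Z)|^pe^{\pm sZ-s^2/2}\big]\le c_p\,[\mathrm E|\Delta_{\mathbf b}(Z)|]^p,$$

where $c_p$ depends only on $p$. Since $x^p$ is subadditive,

$$\sup_{\mathbf b}|\hat M(\mathbf b)^p-m_{s_n}(\mathbf b)^p|\to0.\tag{A.2}$$

Next we compare $m_s$ with $M_p$. We have $D_s(Y)\ge\int_{-s}^sT_Y'(Z+t)\,dt$. Jensen's inequality and $\cosh\ge1$ then give

$$m_s(\mathbf b)^p\ge\frac1{2s}\int_{-s}^s\mathrm E\big[T_{Y_{\mathbf b}}'(Z)^pe^{tZ-t^2/2}\big]dt\ge e^{-s^2/2}M_p(Y_{\mathbf b})^p.\tag{A.3}$$

For fixed $\mathbf b$, the variables $D_s(Y_{\mathbf b})/(2s)$ have bounded means as $s\to0$, by (3.3). Their $p$-th powers are thus uniformly integrable, and $m_s(\mathbf b)\to M_p(Y_{\mathbf b})$. With (A.2), this gives $\hat C(\mathbf I)\to C_p(\mathbf I)$.

By (3.4), $M_p(Y_{\mathbf b})\ge\min_jM_p(S_j)>0$. So (A.2) and (A.3) yield

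$$C_p(\hat{\mathbf B}_n)\le\hat C(\hat{\mathbf B}_n)+o(1)\le\hat C(\mathbf I)+o(1)=C_p(\mathbf I)+o(1).$$

In particular, $|\det\hat{\mathbf B}_n|$ stays away from zero.

Finally, $M_p(Y_{\mathbf b})$ is lower semicontinuous on the unit sphere. Indeed, rotations act continuously on $L^1(\mathbb R^K)$, so the density of $Y_{\mathbf b}$ depends continuously on $\mathbf b$ in $L^1(\mathbb R)$. Fatou's lemma then applies to (2.4) along almost everywhere convergent subsequences. Every limit point of $\hat{\mathbf B}_n$ therefore minimizes $C_p$, and by Proposition 3 it is a signed permutation matrix. ∎
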